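\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\din}{\delta^{\rm in}}
\newcommand{\dout}{\delta^{\rm out}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{A Short Proof of Integrality for\\ Tree-Weighted Multiflows in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a digraph with integer arc capacities and a set $S$ of terminals, each
represented by a subtree of a directed tree with nonnegative arc lengths. The
weight of a path between two terminals is the distance between their subtrees.
Hirai and Koichi proved, by means of tight spans, that under certain Eulerian
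conditions the maximum weight of a multiflow is attained by an integer one.
Babenko and Karzanov derived this theorem by a recursion based on the free
multiflow theorem.

We prove it directly, by one exchange operation, using only augmenting paths and
flow decomposition. The same operation yields an algorithm that needs
$O(\log|S|)$ max-flow computations and $O(mn)$ further time on a digraph with $n$
vertices and $m$ arcs.
\end{abstract}

\section{Introduction}

\subsection{Multiflows in directed networks}

Our notation follows~\cite{BK12}. A digraph $G$ has vertex set $VG$ and arc set
$AG$, and we put $n:=|VG|$, $m:=|AG|$. The arcs leaving and entering
$X\subseteq VG$ form the sets $\dout(X)$ and $\din(X)$. A function applied to a
set means the sum of its values on that set. The \emph{divergence} of
$h\colon AG\to\R$ at a vertex $v$ is $\dv_h(v):=h(\dout(v))-h(\din(v))$, and $h$
is \emph{Eulerian} at $v$ if $\dv_h(v)=0$. Paths are simple, while walks need not
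be. In formulas, a directed walk stands for the function counting its traversals
of each arc. A path or cycle that is not directed stands for the function equal
to $1$ on its forward arcs and $-1$ on its backward arcs.

A \emph{network} $(G,S,c)$ has \emph{terminals} $S\subseteq VG$ and
\emph{capacities} $c\colon AG\to\Z_+$; the other vertices are \emph{inner}. An
\emph{$S$-path} is a directed path $P$ from a terminal $s_P$ to a different
terminal $t_P$; it may pass through other terminals. A \emph{multiflow} $F$ gives
each $S$-path $P$ a number $F(P)\ge0$, and it is \emph{feasible} if
$\sum_P F(P)\,P\le c$. For weights $\mu\colon S\times S\to\R_+$, we study the
following problem.
\begin{description}
\item[($\mu$-MF)] \emph{Maximize $\val(F,\mu):=\sum_P\mu(s_P,t_P)F(P)$ over the
feasible multiflows~$F$.}
\end{description}

For disjoint $A,B\subseteq VG$, an \emph{$A$--$B$ flow} is a function
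$f\colon AG\to\Z_+$ whose divergence is nonnegative on $A$, nonpositive on $B$
and zero elsewhere. Its \emph{value} is $\val(f):=\dv_f(A)$. We rely on two
textbook facts (see, e.g.,~\cite{AMO}).
\begin{enumerate}
\item[(F1)] Every $h\colon AG\to\Z_+$ is a sum of directed cycles and directed
paths such that exactly $\max\{\dv_h(v),0\}$ of the paths start at $v$ and
exactly $\max\{-\dv_h(v),0\}$ end at $v$, for each $v\in VG$. Such a
decomposition with $O(m)$ distinct members can be found in $O(mn)$ time.
\item[(F2)] If an $A$--$B$ flow $f\le c$ has $\val(f)<c(\dout(X))$ for all $X$
with $A\subseteq X\subseteq VG-B$, then there is an \emph{augmenting path} from
$A$ to $B$, i.e., one with $f<c$ on its forward arcs and $f>0$ on its backward
arcs.
\end{enumerate}

\subsection{Tree-induced weights}

Let $T$ be a directed tree with arc lengths $\ell\ge0$. For $x,y\in VT$, let
$d(x,y)$ be the total length of the forward arcs on the path from $x$ to $y$.
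Choose a subtree $T_s$ for each $s\in S$ and put
$$
  \mu(s,t):=d(T_s,T_t):=\min\{d(x,y)\colon x\in T_s,\ y\in T_t\}.
$$
Such a $\mu$ is a \emph{tree-induced distance} with \emph{realization}
$\calR=(T,\ell,\{T_s\})$. A terminal $s$ is \emph{simple} if $T_s$ is one vertex,
\emph{linear} if $T_s$ is a nontrivial directed path, and \emph{complex} in all
other cases.

\begin{theorem}[Hirai and Koichi~\cite{HK}]\label{th:main}
Let $\mu$ be a tree-induced distance with realization $\calR$, and let $c$ be
Eulerian at every inner vertex and every complex terminal. Then the maximum in
{\rm($\mu$-MF)} is attained by an integer multiflow.
\end{theorem}

The case of a star contains the free multiflow theorem of Lomonosov and
Frank~\cite{Fr}, in which all weights are~$1$. The case when all terminals are
simple corresponds to the directed locking theorem of Ibaraki, Karzanov and
Nagamochi~\cite{IKN}.

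The proof in~\cite{HK} rests on the geometry of directed tight spans. Babenko and
Karzanov~\cite{BK12} gave a combinatorial proof. They split the network
recursively along minimum cuts, solve the three-leaf instances by the free
multiflow theorem and the algorithm of~\cite{BK07}, repair these solutions at the
complex terminals, and glue the results. Their multiflow is optimal for all
$\ell$ at once and is found in
$O((MF(n,m)+mn)\log|S|+mn\log(n^2/m))$ time, where $MF(n,m)$ is the time of a
max-flow computation.

In Section~\ref{sec:proof} we derive Theorem~\ref{th:main}, including the
independence of $\ell$, from (F1) and (F2) alone. The proof needs no earlier
multiflow theorem, no splitting-off, no uncrossing or contraction of cuts, and no
cases for the shape of $T$. Section~\ref{sec:algo} is needed only for the running
time.

\begin{theorem}\label{th:time}
Under the conditions of Theorem~\ref{th:main}, an integer optimal multiflow can
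be found, as a list of $O(m)$ paths with multiplicities, in
$O(MF(n,m)\log|S|+mn)$ time.
\end{theorem}

Like the bound in~\cite{BK12}, this one leaves out a polynomial-time
preprocessing of $\calR$ that does not depend on $G$ or $c$. We assume that
$|S|\ge2$, that $G$ has no isolated vertices, and that $MF(n,m)\ge m$ and
$MF(O(n),O(m))=O(MF(n,m))$.

Several ingredients are borrowed. Subsections~\ref{ss:red} and~\ref{ss:cert}
reprove the elementary preliminaries of~\cite{BK12}. Augmenting from a path with
both ends in a set of terminals to a path with both ends outside it is an idea
from the undirected theory, due to Cherkassky~\cite{Ch} and to Karzanov and
Lomonosov~\cite{KL} (see also~\cite[Sec.~3]{Va}). It is used for unit weights in
directed and bidirected graphs in~\cite[Sec.~2]{BK07}, the argument closest to
ours. We add two points. Paths can be concatenated at all terminals whose
subtrees contain the tree edge being treated. After that, the augmented flows can
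be decomposed \emph{arbitrarily}, with no loss at any other tree edge.

\section{Proof of integrality}\label{sec:proof}

\subsection{Initial reductions}\label{ss:red}

Add to $AT$, for each arc $a$, the opposite arc $\bar a$ of length zero, and call
the pair $\{a,\bar a\}$ an \emph{edge}. Now $d(x,y)$ is the length of the
directed path from $x$ to $y$.

Let $s$ be a linear terminal, with $T_s$ originally directed from $x$ to $y$.
Then $d(v,x)=d(y,v)=0$ for all $v\in T_s$, so $\mu(t,s)=d(T_t,x)$ and
$\mu(s,t)=d(y,T_t)$ for all $t\in S$. Make $s$ an inner vertex. Add terminals
$s',s''$ realized by $\{x\},\{y\}$, an arc $(s,s')$ of capacity $c(\din(s))$, and
an arc $(s'',s)$ of capacity $c(\dout(s))$. The network becomes Eulerian at $s$.
Paths that ended or started at $s$ extend along the new arcs with the same
weight, and the only other new path, from $s''$ to $s'$, has weight $d(y,x)=0$.
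So the new problem is equivalent to the old one, and we may assume that
\begin{enumerate}
\item[(E)] $c$ is Eulerian at every vertex that is not a simple terminal.
\end{enumerate}
From now on we use only (E), and allow arbitrary nonnegative lengths on all arcs
of $T$, including the added ones.

\subsection{Optimality certificate}\label{ss:cert}

For $a\in AT$, let $T^a$ be the component of $T-\{a,\bar a\}$ containing the tail
of $a$, and let $S_a:=\{s\in S\colon T_s\subseteq T^a\}$. Every directed path
from $T_s$ to $T_t$ contains the arcs $a$ with $s\in S_a$ and $t\in S_{\bar a}$,
and a minimal such path contains no others. Hence $\mu(s,t)$ is the total length
of these arcs.

Let $F[a]$ be the sum of $F(P)$ over the paths $P$ from $S_a$ to $S_{\bar a}$. An
\emph{$a$-cut} is a set $X$ with $S_a\subseteq X\subseteq VG-S_{\bar a}$. Let
$\lambda_a$ be the minimum capacity $c(\dout(X))$ of an $a$-cut. Every feasible
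multiflow $F$ has $F[a]\le\lambda_a$, and therefore
\begin{equation}\label{eq:bound}
  \val(F,\mu)=\sum\nolimits_{a\in AT}\ell(a)F[a]
  \le\sum\nolimits_{a\in AT}\ell(a)\lambda_a .
\end{equation}
We say that $F$ \emph{locks} $a$ if $F[a]=\lambda_a$. A feasible multiflow that
locks all arcs of $T$ is thus optimal for every~$\ell$.

\subsection{Exchange step}

\begin{lemma}\label{lm:main}
For any integer feasible multiflow $F$ and any $a\in AT$, there is an integer
feasible multiflow $F'$ that locks $a$ and has $F'[b]\ge F[b]$ for all $b\in AT$.
\end{lemma}

\begin{proof}
Put $A:=S_a$ and $B:=S_{\bar a}$, and let $r$ be the tail of $a$. Call the
terminals outside $A\cup B$ \emph{neutral}. Their subtrees contain both ends of
$a$, so $c$ is Eulerian at them. We treat $F$ as a family of paths with
repetitions.

\smallskip\noindent\emph{Step 1: forming chains.}
Delete from $F$ the paths with two neutral ends; they count in no $F[b]$.
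Decompose the unused capacity by (F1) and add the resulting paths to $F$; their
ends are terminals by (E). The capacity still unused is a circulation. Hence
equally many paths end and start at each neutral terminal. Match the former with
the latter and concatenate. Only an added path can have two neutral ends, and no
added path starts where another one ends. So the paths are grouped into walks,
called \emph{chains}, each made of at most three paths and having both ends in
$A\cup B$.

Let $f$ be the sum of the chains from $A$ to $B$. Let $g$ be the sum of the
chains from $B$ to $A$ and the unused circulation. The other chains form a family
$\calW$ of \emph{$A$-chains} (both ends in $A$) and \emph{$B$-chains} (both ends
in $B$). We also put into $\calW$ each vertex of $A\cup B$ as a \emph{trivial}
chain with no arcs, in unlimited supply. Then
\begin{equation}\label{eq:inv}
  f\text{ is an $A$--$B$ flow},\quad g\text{ is a $B$--$A$ flow},\quad
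  f+g+\sum\nolimits_{W\in\calW}W=c .
\end{equation}

\smallskip\noindent\emph{Step 2: exchanges.}
Suppose $\val(f)<\lambda_a$. By (F2), $f$ has an augmenting path. Take a minimal
subpath $R$ of it, possibly a single vertex, that leads from a vertex $u$ of an
$A$-chain $P\in\calW$ to a vertex $v$ of a $B$-chain $Q\in\calW$. No arc of $R$
lies on a chain in $\calW$: both its ends would lie on that chain, and $R$ could
be shortened. Therefore $g=c-f>0$ on the forward arcs of $R$.

Cut $P$ at $u$ into consecutive parts $P_1,P_2$, and cut $Q$ at $v$ into
$Q_1,Q_2$. Remove $P$ and $Q$ from $\calW$ and set
\begin{equation}\label{eq:exch}
  f:=f+P_1+R+Q_2,\qquad g:=g+Q_1-R+P_2 .
\end{equation}
Both functions stay nonnegative. The flow $f$ gains one unit from the start of
$P$ to the end of $Q$, and $g$ gains one unit from the start of $Q$ to the end of
$P$. So \eqref{eq:inv} is preserved and $\val(f)$ grows by one.

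Repeat this until $\val(f)=\lambda_a$. Decompose $f$ and $g$ by (F1), and call
the resulting paths \emph{new}. Let $F'$ consist of the new paths and the paths
that make up the chains left in $\calW$. By \eqref{eq:inv}, $F'$ is feasible and
locks~$a$.

\smallskip\noindent\emph{Step 3: nothing is lost.}
Define the \emph{price} of a walk from a terminal $s$ to a terminal $t$ to be
$d(T_s,r)+d(r,T_t)$. By the triangle inequality, the price is at least the weight
$\mu(s,t)$. For a new path the two are equal, since all paths between $T^a$ and
$T^{\bar a}$ pass through $r$. The subtrees of neutral terminals contain $r$, so
the price of a nontrivial chain is the sum of the prices of its paths.

Consider the chains absorbed into $f$ and $g$ in Steps 1 and~2, trivial ones
included. By (F1), the new paths have the same multiset of starts and the same
multiset of ends as these chains, and hence the same total price. So the total
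weight of the new paths is at least that of the paths they replace, i.e.,
$\val(F',\mu)\ge\val(F,\mu)$. The construction of $F'$ did not involve $\ell$.
Taking $\ell$ equal to $1$ on $b$ and $0$ elsewhere, we get $F'[b]\ge F[b]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Start with $F=0$ and apply Lemma~\ref{lm:main} to each arc of $T$, in any order.
A locked arc stays locked, so the final integer multiflow attains the bound
in~\eqref{eq:bound} for every~$\ell$.
\end{proof}

\noindent\textbf{Remark.}
It is also shown in~\cite{HK} that no Eulerian condition is needed when the
original tree $T$ is a directed path, say from $x$ to $y$. This follows from
Theorem~\ref{th:main}. There are no complex terminals in this case. Add terminals
$p,q$ realized by $\{x\},\{y\}$, and balance each inner vertex by an arc to $p$
or from $q$. A path using a new arc ends at $p$ or starts at $q$, so its weight
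is zero.

\section{Algorithm}\label{sec:algo}

To prove Theorem~\ref{th:time}, we apply Lemma~\ref{lm:main} to small parts of
the network. Partitioning by minimum cuts and aggregating the solutions follows
the approach of~\cite{IKN,BK12}. A reduction to logarithmically many cut
computations for labeling problems on trees appears in~\cite{FPTZ}.

\subsection{Partitioning step}

We first preprocess the tree. Whether $a$ is locked depends only on the pair
$(S_a,S_{\bar a})$, and contracting an edge preserves (E) and the pairs of the
other edges. So we may assume that all these pairs are distinct and have both
sets nonempty (otherwise $\lambda_a=0$). For fixed $s,t$, the arcs $a$ with
$s\in S_a$ and $t\in S_{\bar a}$ form a path along which $|S_a|-|S_{\bar a}|$
strictly increases. Hence $|AT|=O(|S|^3)$.

Next, expand each vertex $x$ of degree above $3$ into a tree so that all degrees
become at most $3$. A subtree $T_s$ containing $x$ receives one vertex of this
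tree if $s$ is simple, and all of it otherwise. This keeps (E), the old pairs and
the bound on $|AT|$.

A tree with $k\ge1$ edges and degrees at most $3$ has an edge whose deletion
leaves at most $2k/3$ edges in each component. So we can schedule the deletion of
all edges of $T$ in $O(\log|S|)$ \emph{rounds}, each deleting one edge from every
nontrivial component. The preprocessing also tabulates the sets $VT^a$ and~$S_a$.

\begin{lemma}\label{lm:cuts}
In $O(MF(n,m)\log|S|)$ time one can find a map $\rho\colon VG\to VT$ such that
$X_a:=\rho^{-1}(VT^a)$ is a minimum $a$-cut for every $a\in AT$.
\end{lemma}

\begin{proof}
By (E), every $a$-cut $X$ satisfies $c(\dout(X))-c(\din(X))=\dv_c(S_a)$. So the
minimum $\bar a$-cuts are the complements of the minimum $a$-cuts. Further, let
$T^b\subseteq T^a$, let $X$ be a minimum $b$-cut, and let $Y$ be a minimum
$a$-cut. Then $X\cap Y$ is a $b$-cut and $X\cup Y$ is an $a$-cut. By
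submodularity of cut capacities, $X\cup Y$ is a minimum $a$-cut.

During the rounds we keep each vertex of $G$ assigned to a component of the
current forest. The invariant is that for each deleted arc $b$, the set $X_b$ of
vertices assigned within $T^b$ is a minimum $b$-cut.

Suppose the edge $\{a,\bar a\}$ is to be deleted from a component $K$. The sets
$X_b$, for the deleted arcs $b$ entering $K$, partition the vertices not assigned
to $K$. Apply the two observations above to $a$ and $\bar a$. They show that some
minimum $a$-cut contains those $X_b$ with $T^b\subseteq T^a$ and avoids those
with $T^b\subseteq T^{\bar a}$. We find such a cut by a max-flow computation,
after contracting the former sets and $S_a$ into a source, and the latter sets
and $S_{\bar a}$ into a sink. The cut divides the vertices assigned to $K$
between the two parts of $K$, and the invariant is kept.

Only arcs with an end assigned to $K$ matter in this computation. So the networks
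of one round, with all sources identified and all sinks identified, form a single
network with at most $n+2$ vertices and $2m$ arcs.
\end{proof}

For each $x\in VT$ with $V_x:=\rho^{-1}(x)\ne\emptyset$, we form a \emph{local
instance}. Keep the arcs of $G$ having an end in $V_x$. For each of the at most
three arcs $a$ entering $x$, contract $X_a$ into a terminal $z_a$ (an isolated
one if $X_a=\emptyset$). The local tree is the star formed by the edges at $x$,
and $z_a$ is realized by the tail of $a$. A terminal $s\in V_x$ is realized by
the part of $T_s$ in the star. This part contains $x$, for otherwise
$s\in S_a\subseteq X_a$ for some $a$ entering~$x$.

The local instance satisfies (E). For an arc $a$ entering $x$, the two terminal
sets in the proof of Lemma~\ref{lm:main} are
$$
  A=\{z_a\},\qquad B=B_a:=\{z_b\colon b\ne a\}\cup(S_{\bar a}\cap V_x).
$$
Every local $a$-cut expands to an $a$-cut of $G$, and this adds to its capacity a
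constant, namely the capacity of the arcs from $X_a$ to the other contracted
sets. Hence $\{z_a\}$ is a minimum local $a$-cut.

\subsection{Basic step: a star}

\begin{lemma}\label{lm:fast}
Let the local instance at $x$ have $n_x$ vertices and $m_x$ arcs, and let $a$
enter $x$. Suppose $F$ has $O(m_x)$ distinct paths and a maximum $z_a$--$B_a$
flow $f^*\le c$ is given. Then a multiflow $F'$ as in Lemma~\ref{lm:main}, with
$O(m_x)$ distinct paths and also locking $\bar a$, can be found in $O(m_xn_x)$
time.
\end{lemma}

\begin{proof}
We store paths and chains with multiplicities. In Step~1 we give each chain the
largest possible multiplicity, which exhausts one of its paths. This yields
$O(m_x)$ distinct chains, each of length less than $3n_x$. Every $A$-chain is a
closed walk of price zero, so the nontrivial ones can be moved from $\calW$ into
$g$ without loss. In the exchanges, $P$ will be the trivial chain~$z_a$.

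Call a vertex \emph{covered} if it lies on a $B$-chain of $\calW$, possibly a
trivial one. While $\val(f)<\val(f^*)$, do the following. Walk from $z_a$, going
forward along arcs with $f<f^*$ and backward along arcs with $f>f^*$. Stop as
soon as the current vertex is covered or is visited a second time. The walk
cannot get stuck, since $f^*-f$ has positive divergence at $z_a$ and zero
divergence at the other uncovered vertices. Each traversed arc has an uncovered
end, so it lies on no chain of $\calW$ and has $g=c-f\ge f^*-f$.
\begin{enumerate}
\item[(i)] If the walk closes a cycle $R$, add $\varepsilon R$ to $f$ and
subtract it from $g$, where $\varepsilon$ is the minimum of $|f^*-f|$ on $R$. No
divergence changes.
\item[(ii)] Otherwise the walk is a path $R$ ending on a $B$-chain $Q$. Perform
\eqref{eq:exch} $\varepsilon$ times at once, where $\varepsilon$ is the minimum
of the multiplicity of $Q$ and the values of $|f^*-f|$ on $R$. (If $R$ has no
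arcs, then $Q$ is nontrivial, so $\varepsilon$ is finite.)
\end{enumerate}
Both \eqref{eq:inv} and the argument of Step~3 remain valid. Each iteration
exhausts a chain or makes $f=f^*$ on one more arc lying on no chain of $\calW$.
The flow on such an arc never changes again. So there are $O(m_x)$ iterations.
Each takes $O(n_x)$ time if every vertex keeps linked lists of the chains through
it and of the arcs by which the walk may leave it. The final decompositions take
$O(m_xn_x)$ time by (F1).

At the end, $\val(f)=c(\dout(z_a))$. By \eqref{eq:inv},
$\val(f)-\val(g)=\dv_c(z_a)$. Thus $\val(g)=c(\din(z_a))$, and $F'$
locks~$\bar a$.
\end{proof}

Starting from the zero multiflow, apply Lemma~\ref{lm:fast} to each arc $a$
entering $x$. In the resulting multiflow, the paths between $z_a$ and $B_a$
saturate all arcs at $z_a$, so no other path meets $z_a$. We keep only the paths
with an end at some $z_a$ and call them the \emph{pieces at}~$x$.

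\subsection{Aggregation and complexity}

An arc $e=(u,v)$ of $G$ with $\rho(u)\ne\rho(v)$ is the last arc of exactly
$c(e)$ pieces at $\rho(u)$ and the first arc of exactly $c(e)$ pieces at
$\rho(v)$. Match these pieces and glue them along $e$. For a glued walk, join the
successive values of $\rho$ by paths in $T$ to obtain its \emph{route}. The route
never turns back, because no piece leads from a vertex $z_a$ to itself. Hence the
route is a path in $T$, and the glued walk is an $S$-path. These $S$-paths form
an integer feasible multiflow~$F$.

Let such a path go from $s$ to $t$, and let $b$ be the last arc of its route. Its
last piece goes from $z_b$ to $t$, so $t\in S_{\bar b}$. It follows that
$t\in S_{\bar a}$ for every arc $a$ of the route, and symmetrically $s\in S_a$.
Now fix $a\in AT$. The arcs leaving $X_a$ are saturated by $F$. Every path using
one of them has $a$ on its route and leaves $X_a$ only once. Therefore
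$F[a]\ge c(\dout(X_a))=\lambda_a$, and $F$ is optimal by~\eqref{eq:bound}.

It remains to count the time. We have $\sum n_x\le4n$ and $\sum m_x\le2m$. So all
the flows $f^*$ are obtained by one max-flow computation in a disjoint union of
copies of the local networks, with $O(n)$ vertices and $O(m)$ arcs. The
applications of Lemma~\ref{lm:fast} take $O(mn)$ time in total and give $O(m)$
distinct pieces. We glue these greedily: each $S$-path is traced in $O(n)$ time
and receives the largest possible multiplicity, which exhausts a piece. Together
with Lemma~\ref{lm:cuts}, this proves Theorem~\ref{th:time}.

\begin{thebibliography}{99}

\bibitem{AMO} R.K.~Ahuja, T.L.~Magnanti and J.B.~Orlin, \emph{Network Flows:
Theory, Algorithms, and Applications}, Prentice Hall, 1993.

\bibitem{BK07} M.A.~Babenko and A.V.~Karzanov, Free multiflows in bidirected and
skew-symmetric graphs, \emph{Discrete Appl. Math.} 155 (2007), 1715--1730;
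arXiv:math/0510463.

\bibitem{BK12} M.A.~Babenko and A.V.~Karzanov, On weighted multicommodity flows
in directed networks, arXiv:1212.0224, 2012.

\bibitem{Ch} B.V.~Cherkassky, A solution of a problem on multicommodity flows in
a network, \emph{Ekonomika i Mat. Metody} 13 (1977), 143--151 (in Russian).

\bibitem{FPTZ} P.F.~Felzenszwalb, G.~Pap, \'E.~Tardos and R.~Zabih, Globally
optimal pixel labeling algorithms for tree metrics, in: \emph{Proc. IEEE Conf. on
Computer Vision and Pattern Recognition}, 2010.

\bibitem{Fr} A.~Frank, On connectivity properties of Eulerian digraphs,
\emph{Ann. Discrete Math.} 41 (1989), 179--194.

\bibitem{HK} H.~Hirai and S.~Koichi, On duality and fractionality of
multicommodity flows in directed networks, \emph{Discrete Optim.} 8 (2011),
428--445; arXiv:1006.5520.

\bibitem{IKN} T.~Ibaraki, A.V.~Karzanov and H.~Nagamochi, A fast algorithm for
finding a maximum free multiflow in an inner Eulerian network and some
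generalizations, \emph{Combinatorica} 18 (1998), 61--83.

\bibitem{KL} A.V.~Karzanov and M.V.~Lomonosov, Systems of flows in undirected
networks, in: \emph{Mathematical Programming}, Issue~1, Moscow, 1978, 59--66 (in
Russian).

\bibitem{Va} N.~Vanetik, On fractionality of the path packing problem,
arXiv:0809.3565, 2008.

\end{thebibliography}

\end{document}
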